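\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}

\title{Planning Against a Prophet on Graphs with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a prophet inequality for discounted walks in arbitrary finite directed graphs. The graph is known. Its edges have non-negative random values, drawn once and independently across nodes. An agent learns the values of the edges leaving a node when it first gets there, and an edge pays its value every time it is taken. The agent must therefore choose between exploring, returning to what it has found, and making irreversible moves. Its benchmark is a prophet who knows all the values.

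We define a discounted version of the width of a graph and show that it determines the best competitive ratio on \emph{every} graph, up to a universal constant. If the width is $k$, one sample from each node's distribution suffices for a ratio of $\frac{1}{510k}$, and even full knowledge of the distributions cannot guarantee more than $\frac1k$. A ratio of $\Omega(1/k)$ is attainable in polynomial time. Up to constants, this removes both acyclicity and distributional knowledge from the theorem of Cristi and Oren, including its extension to edges with $d$ capacity labels, where we obtain $\Omega(1/(kd))$. The algorithm also applies to discounted Markov decision processes with known transitions. There its guarantee depends on a chain covering number, which can be much larger than the width.
\end{abstract}

\section{Introduction}

In the prophet inequality of Krengel and Sucheston~\cite{KS78}, a decision maker (DM) inspects independent random values in a fixed order and may keep one, at the moment she sees it. She can secure half of the expected maximum. Rubinstein, Wang and Weinberg~\cite{RWW20} showed that she can do so even if all she knows is one sample from each distribution.

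Cristi and Oren~\cite{CO24} turned this stopping problem into a planning problem. Their DM walks through a directed acyclic graph (DAG) and sees the random values of the edges leaving each node she reaches. They found that the advantage of a prophet is governed by the \emph{width} $k$, the number of paths needed to cover the nodes. With known distributions they obtain a ratio of $\frac1{2k}$, and they give graphs on which $\frac1{k+1}$ cannot be beaten.

Acyclicity excludes a basic feature of planning, which is that one can go back. A trader who discovers a profitable route will sail it again, and she may first visit other ports to look for a better one. Once a value can be used more than once, observing it is an investment. We ask whether the prophet's advantage is still governed by a covering number when the DM faces this tradeoff between exploration and exploitation.

\paragraph{Graphs with Cycles.}
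Let $G=(V,E)$ be a directed graph with starting node $s$. Each edge $e$ has a known discount $\gamma_e\in[0,1]$, and the product of the discounts around any cycle is less than $1$. It also has a random value $w_e\ge0$, which is drawn once. Edges leaving different nodes have independent values. A finite or infinite walk $e_1,e_2,\dots$ earns
\[
\sum_{t\ge1}\gamma_{e_1}\cdots\gamma_{e_{t-1}}\,w_{e_t}.
\]
A DAG with all discounts equal to $1$ gives the model of~\cite{CO24}. A common discount $\gamma<1$ gives a single episode of reinforcement learning with known deterministic dynamics and an independent prior on the rewards of each state.

For a walk $P$, let $\Gamma_P(v)$ be the product of the discounts up to its first visit to $v$, or $0$ if there is no visit. Let $h(v)=\max_P\Gamma_P(v)$. We regard $P$ as covering a fraction $\Gamma_P(v)/h(v)$ of $v$, and define the \emph{width} as the least total weight of walks needed to cover every node that has an outgoing edge. On an undiscounted DAG this is the usual width.

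\paragraph{Results: General Graphs.}
Our main result is that on every graph of width $k$, the best competitive ratio against worst-case distributions lies between $\frac{1}{510k}$ and $\frac1k$ (Theorems~\ref{thm:main} and~\ref{thm:upper}). The algorithm uses one sample per node, whereas the upper bound holds for a DM who knows the distributions and has unlimited computing power. The bounds involve no further dependence on the size of the graph, the discounts or the range of the values. At the cost of another constant factor, the algorithm runs in polynomial time (Theorem~\ref{thm:poly}).

Neither of the obvious reductions to a DAG gives this result. Unrolling the graph in time places copies of one random value along a path, a correlation that the acyclic model forbids. Contracting strongly connected components ignores the cost of exploring them. The complete digraph on $n$ nodes shows that both reductions also give the wrong parameter. With discount $1-1/n$ its width is less than $3$, although the unrolled graph has width at least $n-1$. With discount $1/2$ its width is at least $(n-1)/2$, although it contracts to a point.

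Cycles do change the constant. Cristi and Oren ask whether $\frac1{k+1}$ is attainable on all DAGs of width $k$. With cycles it is not attainable for any $k\ge5$, since the ratio can be arbitrarily close to $\frac{4}{5k}$ or worse (Example~\ref{ex:cycle}). Our constants are not optimized. On DAGs with known distributions, those of~\cite{CO24} are better.

\paragraph{Results: One Chain.}
The main step is a constant ratio for the values on a \emph{chain}, a sequence of nodes that can be visited in order with little extra discounting (Section~\ref{sec:chain}). The prophet need not respect this order. It may move back and forth along the chain and circle any part of it indefinitely. Copying one of its edges at a time, as one does in a DAG, can send the DM backwards and force her to pay repeatedly for the same stretch of the chain.

We cut the prophet's walk at its \emph{records}, the moments when it gets further along the chain than ever before, and copy whole pieces. A piece collects values only at or behind the node where it starts. The DM has usually seen these values already, but they have also influenced her earlier decisions, and hence whether she is there at all. We break this dependence by computing each piece from a newly randomized half of the past. A potential argument then shows that, for any two nodes of the chain, the DM is likely both to observe the first and to reach the second.

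\paragraph{Extension: Edge Labels and Random Transitions.}
As in~\cite{CO24}, each edge may carry up to $d$ labels, with a capacity on the number of uses of each label, provided that it has a parallel unlabeled edge. We obtain a ratio of $\frac1{3060kd}$ from one sample. This answers, up to a constant, the question in~\cite{CO24} of whether their guarantees survive when the DM has only samples. Giving each valuable edge its own label of capacity $1$ models prizes that can be collected only once.

The chain argument also allows random transitions. It gives a ratio of $\frac{1}{144K}$ in every finite discounted Markov decision process (MDP), where $K$ is the fractional number of chains needed to cover the states. On graphs $K=\Theta(k)$. In general MDPs, $K$ can be far larger than $k$, and we do not determine the best ratio for each MDP.

\subsection{Related Work}

The closest work is that of Cristi and Oren~\cite{CO24}. From it we take the plan of solving one path and then choosing a random path from a cover, and the use of Markov's inequality for labels. Their algorithm accepts a simulated prophet's decisions with reduced probability, in the style of online contention resolution~\cite{FSZ21}, and so does ours.

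Single-sample prophet inequalities began with Azar, Kleinberg and Weinberg~\cite{AKW14}, whose reduction also splits the elements into sampled and live ones. The optimal ratio $1/2$ is now known for one item~\cite{RWW20}, for matroids~\cite{ABH26}, and for XOS auctions~\cite{CZ26,KN27}. The idea of rerandomizing the past while conditioning on the samples of the future comes from the last two papers, by Cristi and Zhang and by Kaplan and Naori. In their settings every value is observed, and each is used only on arrival. Here some values are never observed, and others are collected long after they have affected the route. Correlated values have been studied for selection and stopping problems~\cite{ISW20,KLN26}.

Merlis, Baudry and Perchet~\cite{MBP24} compare agents with and without advance knowledge of rewards in finite-horizon MDPs. They relate the ratio to the coverability coefficient of~\cite{XFB23}. Their rewards are independent across time, so a past observation says nothing about a later visit. Our upper bound adapts their combination of rare large rewards and the minimax theorem to probabilities of a first visit. Guarantees for exploration in reinforcement learning, such as~\cite{KS02,ORV13}, typically bound additive regret or learning time. Ours is multiplicative and concerns one trajectory, with no resets.

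Measuring a walk by its excess over a shortest path goes back to work on the discounted-reward traveling salesman problem by Blum et al.~\cite{BCK07}. Covering by paths of bounded excess, and its connection with the asymmetric traveling salesman problem, were studied by Friggstad and Swamy~\cite{FS14}. We use these ideas in Section~\ref{sec:general}.

\section{Model}

We describe the model with random transitions, because most of the proofs allow them. There is a finite set $V$ of nodes and a starting node $s$. Each node $v$ has a finite non-empty set $E(v)$ of outgoing edges. Taking $e$ pays $w_e$ and then moves the DM to $u$ with probability $P_e(u)$. With the remaining probability $1-\sum_uP_e(u)$ the process ends. The DM may also stop at any time. We call this an \emph{MDP}. We assume that every node can be reached from $s$ with positive probability, and that the expected number of moves is bounded over all policies and starting nodes. Discounted MDPs satisfy the second assumption. A node without outgoing edges is deleted, and entering it is treated as the end of the process.

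The MDP is a \emph{graph} if every edge $e$ has at most one possible destination. The probability of arriving there is its discount $\gamma_e$. The expected payoff of a walk is then the discounted sum from the introduction.

\paragraph{Values and Samples.}
The vector $w_v=(w_e)_{e\in E(v)}$ is non-negative and is drawn once from a distribution $\mathcal F_v$ with finite mean. These vectors are independent of each other and of the transitions. Entries of one vector may be correlated. The DM knows the MDP and sees $w_v$ on her first visit to $v$. A \emph{single-sample} algorithm does not know the distributions, but receives in advance one independent draw $\hat w_v\sim\mathcal F_v$ for each $v$.

For fixed values $z$, let $\opt(z)$ be the largest expected payoff of a policy that knows $z$. The prophet gets $OPT=\opt(w)$. Thus it knows the values, but not the outcomes of future transitions. We write $ALG$ for an algorithm and for its payoff. It is $c$-competitive if $\E(ALG)\ge c\,\E(OPT)$ for all distributions.

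\paragraph{Width.}
Let $p(u,v)$ be the largest probability of reaching $v$ from $u$, with $p(v,v)=1$, and let $h(v)=p(s,v)$. Suppose a policy runs from $u$ until some stopping time, at which it is at node $X$. It could then head for $v$, so
\begin{equation}\label{eq:reach}
\E\big(p(X,v)\big)\le p(u,v).
\end{equation}
Here $p(X,v)=0$ if the process ends before that time. In particular, $p(u,u')p(u',v)\le p(u,v)$.

The \emph{width} is the smallest $k$ such that some randomized policy, ignoring the values, visits every node $v$ with probability at least $h(v)/k$. On a graph such a policy is a distribution over walks, so this agrees with the introduction. On the DAGs of~\cite{CO24}, $k$ is at least the size of any antichain and at most the size of any path cover. By Dilworth's theorem~\cite{D50} it equals their width.

\paragraph{Chain Covering.}
Define
\[
r(u,v)=1-\frac{h(u)\,p(u,v)}{h(v)}\in[0,1],
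\]
the fraction of the chance of reaching $v$ that is lost by going through $u$ first. Note that $r(s,v)=0$. We also have $1-r(u,v)\ge(1-r(u,u'))(1-r(u',v))$, so $r$ satisfies the triangle inequality.

A \emph{chain} is a sequence of distinct nodes $C=(v_0=s,v_1,\dots,v_m)$ with
\[
\sum_{l=0}^{m-1}r(v_l,v_{l+1})\le\frac13 .
\]
Consecutive nodes need not be adjacent. The \emph{chain number} $K$ is the minimum of $\sum_C\lambda_C$ over weights $\lambda\ge0$ such that $\sum_{C\ni v}\lambda_C\ge1$ for every node $v$.

\paragraph{Edge Labels.}
In the labeled model each edge $e$ has a set $L_e$ of at most $d$ labels, where $d\ge1$. Label $\ell$ has an integer capacity $c_\ell\ge1$. Neither the DM nor the prophet may make more than $c_\ell$ moves along edges with label $\ell$, counting repetitions. Each labeled edge has an unlabeled \emph{twin}, which leaves the same node and has the same transition probabilities. Labels therefore do not affect $p$, $k$ or $K$. Edges are unlabeled unless we say otherwise.

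\section{A Single Chain}\label{sec:chain}

Throughout this section we fix an MDP and a chain $C=(v_0,\dots,v_m)$, and write $h_i=h(v_i)$. Let $w^C$ agree with $w$ at the nodes of $C$ and be zero elsewhere. The benchmark $\opt(w^C)$ may use the whole MDP to travel.

\subsection{Unlabeled Edges}

\begin{theorem}\label{thm:chain}
There is a single-sample algorithm with $\E(ALG)\ge\frac1{144}\E(\opt(w^C))$.
\end{theorem}

A run from $s$ \emph{sets record $i$} when it is at $v_i$ and has not previously been at any $v_l$ with $l\ge i$. It sets record $0$ at the start. If it sets record $i$, its \emph{leg $i$} lasts from that moment until the next record or the end of the run. The legs partition the moves of the run. During leg $i$, the only chain nodes from which moves are made are $v_0,\dots,v_i$.

\paragraph{Algorithm.}
Let $\alpha=1/12$. Draw a uniformly random set $S\subseteq\{0,\dots,m\}$ and, for each $i$, a uniformly random set $B_i\subseteq\{0,\dots,i\}$, all independently. Put
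\[
A_i=B_i\cup\big(S\cap\{i+1,\dots,m\}\big).
\]
The algorithm goes through \emph{stages} with increasing indices, beginning with stage $0$. Stage $i$ begins at $v_i$, and some stages may be skipped. The \emph{working value} of $v_j$ is
\[
\theta_j=\begin{cases}
w_{v_j}&\text{if $j\notin S$ and stage $j$ occurs,}\\
\hat w_{v_j}&\text{otherwise.}
\end{cases}
\]
The algorithm uses no other information about values. At stage $i$ it knows $\theta_j$ for all $j\le i$ and all $j\in S$, and hence for all $j\in A_i$.

For $A\subseteq\{0,\dots,m\}$, let $\theta^A$ assign $\theta_j$ to $v_j$ for $j\in A$, and zero to all other nodes. Let $\pi_A$ be an optimal policy for $\theta^A$, with a fixed rule for breaking ties. Let $x_i(A)\le h_i$ be the probability that $\pi_A$ sets record $i$. At stage $i$ the algorithm does one of two things.
\begin{itemize}
\item With probability $\alpha\,x_i(A_i)/h_i$ it \emph{imitates} $\pi_{A_i}$. It simulates a history of $\pi_{A_i}$ up to record $i$, conditioned on that record being set. It then continues this policy for real. As soon as it reaches some $v_l$ with $l>i$, stage $l$ begins. If the policy stops first, so does the algorithm.
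\item Otherwise it \emph{advances}. It follows a policy that reaches $v_{i+1}$ with probability $p(v_i,v_{i+1})$, and stage $i+1$ begins on arrival. Chain nodes passed on the way do not begin stages. If $i=m$, it stops instead.
\end{itemize}
Without labels we can take $\pi_A$ to be stationary, and the simulated history is unnecessary. We include it for Section~\ref{sec:labels}.

For the analysis, generate all coins, simulations and transitions from independent random seeds, with separate seeds for each stage. Let $\omega$ consist of these seeds, $S$ and the sets $B_i$. The route of the algorithm is a function of $(\theta,\omega)$.

\begin{lemma}\label{lem:theta}
The vector $\theta$ has distribution $\mathcal F_{v_0}\times\dots\times\mathcal F_{v_m}$ and is independent of $\omega$.
\end{lemma}
\begin{proof}
Fix $\omega$. First reveal $\theta_j$ for $j\in S$, which are independent samples. Then reveal the other coordinates in increasing order. Whether stage $j$ occurs is decided by the earlier stages, and these use only coordinates that are smaller than $j$ or belong to $S$. So when we come to $j\notin S$, the revealed coordinates determine whether $\theta_j$ is $w_{v_j}$ or $\hat w_{v_j}$. Both have distribution $\mathcal F_{v_j}$ and are independent of what has been revealed. Thus $\theta$ has the product distribution for every $\omega$.
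\end{proof}

From now on we condition on $\theta$. This leaves the distribution of $\omega$ unchanged and makes each $\pi_A$ a fixed policy. Fix also indices $j\le i$ and a set $T\subseteq\{i+1,\dots,m\}$. Write $\PP'$ and $\E'$ for probability and expectation conditioned further on
\[
S\cap\{i+1,\dots,m\}=T\qquad\text{and}\qquad j\notin S.
\]
Let $\mu$ be the distribution of $B_i\cup T$. The next lemma bounds the imitations at all earlier stages by the legs of a \emph{single} random policy, namely $\pi_A$ with $A\sim\mu$.

\begin{lemma}\label{lem:dom}
For every $l<i$ and every set $A$,
\[
\PP'(\text{stage $l$ occurs, $A_l=A$, and $ALG$ imitates at stage $l$})\le2\alpha\,\mu(A)\,x_l(A).
\]
Given this event, stage $l$ is distributed as leg $l$ of $\pi_A$, conditioned on $\pi_A$ setting record $l$.
\end{lemma}
\begin{proof}
Given $\theta$, $S$ and all the sets $B_0,\dots,B_m$, the algorithm is a randomized policy. It therefore reaches stage $l$ with probability at most $h_l$. Hence the probability in the statement is at most $\PP'(A_l=A)\cdot\alpha\,x_l(A)$.

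Condition for a moment only on $S\cap\{i+1,\dots,m\}=T$. Then $B_l\cup(S\cap\{l+1,\dots,i\})$ is a uniformly random subset of $\{0,\dots,i\}$, so $A_l$ has distribution $\mu$. The further condition $j\notin S$ has probability $1/2$, which gives $\PP'(A_l=A)\le2\mu(A)$. The last assertion holds by the definition of imitation.
\end{proof}

Let $D$ be the event that stages $j$ and $i$ both occur.

\begin{lemma}\label{lem:arrive}
$\PP'(D)\ge h_i/3$.
\end{lemma}
\begin{proof}
Put $H_l=p(v_l,v_i)$ for $l\le i$, and $H_l=0$ for $l>i$ and for $l=\infty$. Thus $H_0=h_i$ and $H_i=1$. For a stage $l$, let $l^+$ be the index of the next stage, or $\infty$ if there is none. We use the same notation for the records of a policy. On every run,
\begin{equation}\label{eq:tele}
h_i-\one\{\text{stage $i$ occurs}\}=\sum_{l<i}\one\{\text{stage $l$ occurs}\}\,(H_l-H_{l^+}).
\end{equation}
We bound the expectation of the right side, treating advances and imitations separately.

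An advance at stage $l$ has expected drop $H_l-p(v_l,v_{l+1})H_{l+1}$, which is non-negative by~\eqref{eq:reach}. It happens with probability at most $h_l$. Writing $r_l=r(v_l,v_{l+1})$, we have $h_l\,p(v_l,v_{l+1})=(1-r_l)h_{l+1}$. So advances contribute at most
\[
\sum_{l<i}\big(h_lH_l-(1-r_l)h_{l+1}H_{l+1}\big)
=\sum_{l<i}r_l\,h_{l+1}H_{l+1}\le\frac{h_i}3 .
\]
The equality uses $h_0H_0=h_iH_i$, and the inequality uses $h_{l+1}H_{l+1}\le h_i$.

Let $g_l(A)$ be the expected drop $H_l-H_{l^+}$ over leg $l$ of $\pi_A$, given that this leg exists, and $0$ if $x_l(A)=0$. It is non-negative by~\eqref{eq:reach}. The identity~\eqref{eq:tele} also holds for the records of $\pi_A$, and gives
\[
\sum_{l<i}x_l(A)\,g_l(A)=h_i-x_i(A)\le h_i.
\]
By Lemma~\ref{lem:dom}, imitations contribute at most $2\alpha h_i$. Therefore
\[
\PP'(\text{stage $i$ occurs})\ge\left(\tfrac23-2\alpha\right)h_i .
\]

If stage $i$ occurs and stage $j$ does not, then some imitation at a stage $l<j$ has $l^+>j$. Given everything up to the end of that imitation, stage $i$ occurs with probability at most $H_{l^+}$. By Lemma~\ref{lem:dom}, the probability that stage $i$ occurs and stage $j$ does not is at most
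\[
2\alpha\sum_A\mu(A)\;\E_{\pi_A}\Big(\sum_{\text{records }l<j}\one\{l^+>j\}\,H_{l^+}\Big).
\]
The inner sum is at most the value of $H$ at the first record with index at least $j$. By~\eqref{eq:reach} its expectation is at most $h_i$. We conclude that $\PP'(D)\ge(\frac23-4\alpha)h_i=h_i/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $R_{ij}(A)$ be the expected payoff of $\pi_A$, under the values $\theta^A$, from moves out of $v_j$ during leg $i$. A run without leg $i$ contributes zero. Then
\[
\sum_{i}\sum_{j\le i}R_{ij}(A)=\opt(\theta^A).
\]
Let $ALG_{ij}$ be the real payoff of the algorithm from moves out of $v_j$ while imitating at stage $i$.

If $j\notin S$ and $D$ occurs, then $w_{v_j}=\theta_j$. So each such move pays at least what it pays under $\theta^{A_i}$. The event $D$ does not depend on $B_i$ or on the seeds of stage $i$. Under $\PP'$, the set $A_i$ therefore has distribution $\mu$ independently of $D$, and
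\begin{equation}\label{eq:gain}
\E'(ALG_{ij})\ge\PP'(D)\sum_{A:\,x_i(A)>0}\mu(A)\cdot\frac{\alpha\,x_i(A)}{h_i}\cdot\frac{R_{ij}(A)}{x_i(A)}
\ge\frac\alpha3\sum_A\mu(A)R_{ij}(A).
\end{equation}
Removing the condition $j\notin S$ costs a factor of $2$. Averaging over $T$ turns $\mu$ into the uniform distribution on subsets of $\{0,\dots,m\}$. Summing over $j\le i$, we get
\[
\E(ALG\mid\theta)\ge\frac\alpha6\,\E_A\big(\opt(\theta^A)\big)\ge\frac\alpha{12}\,\opt\big(\theta^{\{0,\dots,m\}}\big).
\]
The last step holds because the optimal policy for $\theta^{\{0,\dots,m\}}$ keeps half its payoff, in expectation, when each node is kept with probability $1/2$. Now take the expectation over $\theta$ and use Lemma~\ref{lem:theta}.
\end{proof}

\subsection{A Single Chain with Edge Labels}\label{sec:labels}

\begin{theorem}\label{thm:labels}
If each edge has at most $d$ labels, there is a single-sample algorithm with $\E(ALG)\ge\frac1{864d}\E(\opt(w^C))$.
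\end{theorem}

\paragraph{Algorithm.}
We run the previous algorithm, with $\pi_A$ optimal among policies that respect the capacities. Advances use only unlabeled edges. Whenever the imitated policy prescribes a labeled edge, the algorithm \emph{attempts} it with probability $\eta=1/(3d)$, independently. It takes the edge if it attempts it and all its labels have capacity left. Otherwise it takes the twin. In either case the imitated policy continues as though its own edge had been taken.

Twins have the same transition probabilities, so the attempts do not affect the route. Lemmas~\ref{lem:theta}--\ref{lem:arrive} continue to hold, with Lemma~\ref{lem:dom} describing the prescribed edges. We keep their notation. Let $N_\ell$ be the number of attempts on edges with label $\ell$ during stages with index less than $i$.

\begin{lemma}\label{lem:load}
$\E'(N_\ell\,\one_D)\le2\alpha\eta\,c_\ell\,h_i$.
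\end{lemma}
\begin{proof}
Given everything up to the end of a stage $l<i$, the event $D$ has probability at most $H_{l^+}$. Let $n_l$ be the number of uses of label $\ell$ in leg $l$ of $\pi_A$. By Lemma~\ref{lem:dom},
\[
\E'(N_\ell\,\one_D)\le2\alpha\eta\sum_A\mu(A)\;\E_{\pi_A}\Big(\sum_{\text{records }l<i}n_l\,H_{l^+}\Big).
\]
For $a=1,\dots,c_\ell$, let $Z_a$ be the value of $H$ at the record that ends the leg containing the $a$-th use of $\ell$. Set $Z_a=0$ if there is no such use or no such record. Since $\pi_A$ respects the capacity, the inner sum is at most $Z_1+\dots+Z_{c_\ell}$. Each of these records occurs at a stopping time, so $\E_{\pi_A}(Z_a)\le h_i$ by~\eqref{eq:reach}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
The set $B_i$, the decision to imitate at stage $i$, and the prescribed leg can all be drawn in advance. Under $\PP'$ they are independent of the earlier stages. Fix them, and fix a prescribed move along a labeled edge $e$ out of $v_j$.

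Let $N'_\ell$ count the attempts with label $\ell$ earlier in this leg. It is independent of $D$, and its mean is at most $\eta c_\ell$. By Markov's inequality and Lemma~\ref{lem:load},
\[
\PP'\big(D\text{ and }N_\ell+N'_\ell\ge c_\ell\big)\le2\alpha\eta h_i+\eta\,\PP'(D).
\]
Take a union bound over $\ell\in L_e$ and apply Lemma~\ref{lem:arrive}. The probability that $D$ occurs and this move is made along $e$ is at least
\[
\eta\big((1-d\eta)\PP'(D)-2\alpha d\eta h_i\big)\ge\eta\Big(\frac29-\frac1{18}\Big)h_i=\frac{h_i}{18d}.
\]
For an unlabeled move the probability is $\PP'(D)\ge h_i/3$. Hence the final bound in~\eqref{eq:gain} holds with $\alpha/(18d)$ in place of $\alpha/3$. The rest of the proof of Theorem~\ref{thm:chain} is unchanged.
\end{proof}

\subsection{An Upper Bound for Hard Deadlines}

It matters that time is charged through discounts. With a hard deadline, even a single path admits no constant ratio. The next example encodes the disjoint-groups construction of Babaioff, Immorlica and Kleinberg~\cite{BIK07}.

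\begin{example}[A deadline in place of discounts]\label{ex:deadline}
Give the edges durations, and count an edge's value only if it is completed by a deadline. Fix an integer $q\ge2$, let $N=q^q$, and put $\tau_b=(q+1)^{N-b}$. The graph is a path through blocks $b=1,\dots,N$, and the deadline is $q\tau_1$. Block $b$ consists of $q$ consecutive pairs of parallel edges. One edge of each pair has duration and value $0$. The other has duration $\tau_b$ and, independently, value $1$ with probability $1/q$ and $0$ otherwise. Blocks $b$ and $b+1$ are joined by an edge of value $0$ and duration $q(\tau_b-\tau_{b+1})$.

One path reaches every node at the earliest possible time. It enters block $b$ with $q\tau_b$ time left, which is enough for all the slow edges of that block. However, one slow edge makes every later block unreachable in time, because $\tau_b>q\tau_{b+1}$. The DM's first slow edge thus commits her to its block, and she earns less than $2$ in expectation. With probability at least $1-1/e$, some block has all $q$ values equal to $1$. The ratio is therefore $O(1/q)$.
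\end{example}

\section{General Graphs}\label{sec:general}

We now remove the restriction to one chain.

\begin{theorem}\label{thm:main}
Every graph of width $k$ has a single-sample algorithm with
\[
\E(ALG)\ge\frac1{510k}\,\E(OPT).
\]
Every MDP with chain number $K$ has a single-sample algorithm with $\E(ALG)\ge\frac1{144K}\E(OPT)$. If each edge has at most $d$ labels, both statements hold with the ratio divided by $6d$.
\end{theorem}

We prove the theorem and then a matching upper bound for each graph. After that we show how to compute a chain covering, and that the ratio $\frac1{k+1}$ is impossible in the presence of cycles.

\subsection{Proof of Theorem~\ref{thm:main} and Tightness}

The following lemma is the only step of the proof that needs deterministic destinations.

\begin{lemma}\label{lem:cover}
Every MDP satisfies $k\le\frac32K$. Every graph satisfies $K\le k/(1-e^{-1/3})<3.53k$.
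\end{lemma}
\begin{proof}
For the first claim, take optimal weights $\lambda$, choose chain $C$ with probability $\lambda_C/K$, and advance along all of it. This reaches its node $v_i$ with probability at least $h(v_i)\prod_{l<i}(1-r(v_l,v_{l+1}))\ge\frac23h(v_i)$.

For the second, take a random walk $P$ with $\E(\Gamma_P(v))\ge h(v)/k$ for all $v$. List the nodes with $\Gamma_P(v)>0$ in order of first visit, and put $\Delta_P(v)=\ln(h(v)/\Gamma_P(v))\ge0$. If $u$ precedes $v$ in the list, then $\Gamma_P(v)\le\Gamma_P(u)\,p(u,v)$. Hence
\[
\Delta_P(v)-\Delta_P(u)\ge-\ln(1-r(u,v))\ge r(u,v).
\]
For each integer $t\ge0$, the nodes with $\Delta_P(v)\in[t/3,(t+1)/3)$ therefore form a chain, once $s$ is placed in front if it is absent. Give this chain weight $ke^{-t/3}$, and average the weights over $P$. The total weight is at most $k/(1-e^{-1/3})$. The chains containing $v$ receive weight at least $k\,\E(\Gamma_P(v))/h(v)\ge1$.
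\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose chain $C$ with probability $\lambda_C/K$ and run the algorithm of Theorem~\ref{thm:chain} on it. For fixed $w$, let $a_v\ge0$ be the prophet's expected payoff from moves out of $v$. The same policy earns $\sum_{v\in C}a_v$ under $w^C$, so
\[
\sum_C\lambda_C\,\opt(w^C)\ge\sum_va_v\sum_{C\ni v}\lambda_C\ge\opt(w).
\]
This gives the ratio $1/(144K)$. For a graph, $144K\le510k$ by Lemma~\ref{lem:cover}. With labels, use Theorem~\ref{thm:labels} instead.
\end{proof}

\begin{theorem}\label{thm:upper}
On every MDP of width $k$, and in particular on every graph of width $k$, no algorithm is $c$-competitive for $c>1/k$. This holds even if the algorithm knows the distributions and all edges have independent values.
\end{theorem}
\begin{proof}
Let $Y$ be the set of vectors $y=(\PP(\text{visit }v))_{v\in V}$ of randomized policies that ignore the values. It is a polytope: after adding the visited set to the state, it is a linear image of the occupancy polytope of a finite MDP. By definition, $1/k=\max_{y\in Y}\min_vy_v/h(v)$. The minimax theorem gives numbers $b_v\ge0$ with
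\[
\sum_vb_v\,h(v)=k\qquad\text{and}\qquad\sum_vb_v\,y_v\le1\quad\text{for all }y\in Y.
\]
For each $v$ choose an edge $e_v\in E(v)$. Let $M_v\in[1,\infty)$ be the largest expected number of uses of $e_v$ by a policy starting at $v$. Independently, mark each node with probability $\varepsilon$. If $v$ is marked, $e_v$ has value $b_v/(\varepsilon M_v)$. All other values are zero.

When $v$ is the only marked node, the prophet earns $h(v)b_v/\varepsilon$. So $\E(OPT)\ge(1-\varepsilon)^{|V|-1}k$.

Now take any algorithm. Its vector $y$ of visit probabilities belongs to $Y$, because a policy that ignores the values can simulate them. On its first arrival at $v$, the mark of $v$ is independent of the past. Whatever the mark, it then uses $e_v$ at most $M_v$ times in expectation. Hence $\E(ALG)\le\sum_vy_vb_v\le1$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Computation of the Chain Covering}

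In a DAG, a minimum path cover is found by bipartite matching. Here the corresponding tool is the constant integrality gap of the asymmetric traveling salesman problem, proved by Svensson, Tarnawski and V\'egh~\cite{STV20}. We use the bound of Traub and Vygen~\cite{TV22} in the following form.

\begin{quote}
Consider a complete digraph with non-negative costs that satisfy the triangle inequality. Let $\Lambda$ be the least cost of a non-negative circulation that sends at least one unit out of every non-empty proper subset of the nodes. A Hamiltonian cycle of cost at most $23\Lambda$ can be found in polynomial time.
\end{quote}

\begin{theorem}\label{thm:poly}
Given an MDP with rational transition probabilities, one can find in polynomial time at most $47K$ chains that cover its nodes. Consequently, without labels and with rational values, there is a single-sample algorithm that takes polynomial time per move and is $\Omega(1/K)$-competitive. On graphs it is $\Omega(1/k)$-competitive.
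\end{theorem}
\begin{proof}
Compute $p$, and hence $r$, by linear programming. The costs $\bar r=\min\{r,1/3\}$ satisfy the triangle inequality. Close each chain into a cycle by returning to $s$. Its $\bar r$-cost is then at most $2/3$. Adding these cycles with optimal weights $\lambda_C$ gives a circulation of cost at most $2K/3$. Every cut separates $s$ from some node $v$, and the cycles through $v$ have total weight at least $1$ and cross the cut in both directions. So $\Lambda\le2K/3$, and we can find a Hamiltonian cycle of cost at most $46K/3$.

List its nodes starting from $s$. Begin a new piece whenever the next arc would bring the cost of the current piece to $1/3$ or more. Each piece except the last, together with the arc after it, costs at least $1/3$. There are thus at most $46K+1\le47K$ pieces. Inside a piece $\bar r=r$, so each piece is a chain once $s$ is placed in front if it is absent.

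Run the algorithm of Theorem~\ref{thm:chain} on one of these chains, chosen uniformly. As in the proof of Theorem~\ref{thm:main}, the ratio is at least $1/(144\cdot47K)$. At stage $i$, a stationary optimal policy $\pi_{A_i}$ is found by linear programming. The number $x_i(A_i)$ is the probability that $v_i$ is the first node of $\{v_i,\dots,v_m\}$ visited by this policy, which is found by solving a linear system. The claim for graphs follows from Lemma~\ref{lem:cover}.
\end{proof}

In particular, the best competitive ratio of a given unlabeled graph can be approximated within a constant factor in polynomial time.

\subsection{An Upper Bound Below \texorpdfstring{$1/(k+1)$}{1/(k+1)}}

\begin{example}[Upper bound of $4/(5k)$ with one backward edge]\label{ex:cycle}
Fix positive integers $k$ and $M\le N$. Take hubs $u_0=s,u_1,\dots,u_N$. Consecutive hubs are joined by $k$ disjoint paths of two edges each. The second edge of each path has value $1/M$ with probability $M/N$. From $u_N$ there is an edge back to $s$ with discount $1/2$. There are also edges from $u_N$ to $k$ exit nodes. Each exit node has one edge, which ends the process and has value $3/\varepsilon$ with probability $\varepsilon$. The values are independent and are otherwise zero. All remaining discounts are $1$. The width is $k$, since $k$ paths cover the graph and no walk visits two exit nodes.

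If some exit is valuable, the prophet takes it. Otherwise it repeats its best pass from $s$ to $u_N$ forever, which doubles the value of that pass. Thus
\[
\E(OPT)\ge\frac3\varepsilon\big(1-(1-\varepsilon)^k\big)+(1-\varepsilon)^k\cdot\frac{2N}M\Big(1-\big(1-\tfrac MN\big)^k\Big).
\]
This tends to $5k$ as $N\to\infty$ and $\varepsilon\to0$.

To bound the DM, view the backward edge as a discount, so that pass $j$ has weight $2^{1-j}$. In each pass she observes at most one new random value between any two consecutive hubs. Padding with independent draws, the total value she discovers in pass $j$ is at most a variable $X_j$ with $MX_j\sim\mathrm{Bin}(N,M/N)$. In particular, $\E|X_j-1|\le M^{-1/2}$. In pass $j$ she collects at most $X_1+\dots+X_j$ before discounting. The exit she chooses has expected value $3$. If she exits after pass $J$ and every $X_j$ is replaced by $1$, her total is at most
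\[
\sum_{j=1}^Jj\,2^{1-j}+3\cdot2^{1-J}=4-(J-1)2^{1-J}\le4.
\]
The same bound holds if she never exits. The replacement changes her expected total by at most $\sum_{j\ge1}j\,2^{1-j}M^{-1/2}=4M^{-1/2}$. So $\E(ALG)\le4+4M^{-1/2}$.

Letting $M$ grow, no ratio above $4/(5k)$ holds for all graphs of width $k$. This is less than $1/(k+1)$ when $k\ge5$.
\end{example}

\section{Discussion}

On every discounted graph, the worst-case value of knowing the rewards in advance is within a constant factor of a covering number. A DM with one sample per node achieves this bound while learning, revisiting and making irreversible choices along a single walk. Three questions remain open.
\begin{itemize}
\item \emph{Random transitions.} For an MDP we place the best ratio between $1/(144K)$ and $1/k$. These can be far apart. If the only edge from $s$ leads to one of $n$ nodes uniformly at random, and all edges from those nodes end the process, then $k=1$ and $K=n$. Is the ratio $\Theta(1/k)$ on every MDP?
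\item \emph{The constant.} For integer $k$, the best ratio that holds on all graphs of width $k$ lies between $1/(510k)$ and $4/(5k)$. What is the right constant as $k$ grows?
\item \emph{Offers that expire.} Our DM collects values that she saw on earlier visits. Does the width still determine the ratio if an edge pays only when it is taken on the first visit to its node?
\end{itemize}

\end{document}
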